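\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{step}{Step}[subsection]
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Price of Dimension in Counterfactual Learning\\ with Deterministic Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data logged by a deterministic policy reveal reward differences only near its decision boundaries. Narita, Okumura, Shimizu and Yata use such data to evaluate counterfactual policies consistently, under a bandwidth condition that does not involve the context dimension $p$. We ask how accurate any method can be in their setting. Let the mean reward have smoothness $s$ and the unknown context density have smoothness $t$. We prove that the one-dimensional rate $n^{-s/(2s+1)}$ is attainable if and only if $p(s-t)\le s(2s+1)$. If $t<s$ and $p$ is large, the minimax rate is $n^{-(t+s/p)/(2t+1)}$. The best exponent that holds in all dimensions is therefore limited by the smoothness of the density, however large $s$ is. The lower bound holds for each deterministic logging policy with regular boundaries and each counterfactual policy different from it. The upper bound holds for each measurable logging policy that uses every action.
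\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks what a new decision rule would earn, given only the records left by the rule in use. If the rule in use is deterministic, no context is ever seen with two different actions. \citet{NOSY} show that OPE is still possible when the differences between mean rewards do not vary with the context. Their estimator compares observations within distance $\delta$ of a decision boundary and controls for the Approximate Propensity Score (APS), a local average of the logging policy. It is consistent when $\delta\to0$ and $n\delta\to\infty$. Since the dimension $p$ does not enter this condition, they expect good performance with many context variables.

Their theorem gives no rate. The boundary strip holds about $n\delta$ observations in any dimension, so one may hope that some refinement attains $n^{-s/(2s+1)}$ for mean rewards of smoothness $s$. This is the optimal rate in a regression discontinuity design with one running variable. We show that no refinement can do so in general, and we find the rate that takes its place.

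{\bf Results.}
Let the unknown context density have H\"older smoothness $t>0$. Define
\begin{equation}\label{eq:r}
r=\begin{cases}
r_{\rm I}:=\dfrac{s}{2s+1} & \text{if } p(s-t)\le s(2s+1) \quad\text{(Regime I)},\\[9pt]
r_{\rm II}:=\dfrac{2s}{2s+1+p(1-t/s)} & \text{if } p(s-t)>s(2s+1),\ pt<s \quad\text{(Regime II)},\\[9pt]
r_{\rm III}:=\dfrac{t+s/p}{2t+1} & \text{if } p(s-t)>s(2s+1),\ pt\ge s \quad\text{(Regime III)}.
\end{cases}
\end{equation}
No estimator has worst-case error of smaller order than $n^{-r}$, apart from a logarithmic factor when $pt=s$ (Theorem \ref{thm:lower}). We construct an estimator that attains $n^{-r}$, except in Regime II with $s>1$ (Theorem \ref{thm:upper}). In that case our two bounds do not match. Both exceptions require $t<1/2$, and for given $(s,t)$ they concern only finitely many dimensions. They do not affect the following conclusions.

First, the one-dimensional rate is attainable exactly in Regime I. With $s=2$ and a Lipschitz density, for instance, the familiar rate $n^{-2/5}$ is attainable with ten context variables and not with eleven. Second, if $t<s$, the best exponent valid in all dimensions is $t/(2t+1)$. In particular, the assumptions of \citet{NOSY}, which ask only for a continuous density, support no positive exponent that is valid in all dimensions.

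{\bf Method.}
For the lower bound, we write the jump of the mean reward at the boundary as a sum over a geometric sequence of bandwidths. We hide each term in the correlation between a perturbation of the density and a perturbation of the reward. The first varies quickly across the boundary, while the second varies on a longer scale that depends on the term. For the upper bound, we remove a local polynomial fit from the rewards and use the action minus a polynomial version of APS as an instrument. The estimator does not estimate the density.

{\bf Related Work.}
APS is due to \citet{NY}, who prove consistency and asymptotic normality for a binary treatment. Minimax results for OPE include \citet{WAD} under full support and \citet{KSU} under partial identification. The rate $n^{-s/(2s+1)}$ for a single running variable is due to \citet{Porter}.

The closest lower bound is that of \citet{CG}. They obtain $n^{-s/(2s+1)}$ for integrals of a regression function over a hypersurface in any dimension, and attain it with sieves under further conditions. See \citet{CTY} for boundary discontinuity designs. Our lower bound is larger by a power of $n$ outside Regime I. Its proof also applies to any weighted average of a binary treatment's effects along the boundary, since the effects in our construction are constant.

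A rough design density is known to slow down the estimation of a constant variance \citep{AL}, of a conditional treatment effect under overlap \citep{HL}, and of an additive model \citep{FGL}. See also \citet{DMRW}, and the remarks of \citet{BK} on dose-response curves. We know of no earlier work that gives the rates \eqref{eq:r} for the present problem.

We borrow several tools. Mixtures of correlated sign perturbations come from \citet{RTLV}. We follow \citet{AL} in gluing perturbations with weights whose squares sum to one, reweighting the prior to cancel a normalizing constant, and counting connected clusters of observations. What is new in our lower bound is the construction across bandwidths, and the argument that charges each bandwidth only for pairs of observations in its own strip. Our estimator draws on partialling out \citep{Robinson}, close pairs \citep{RLTV}, and undersmoothed fits on a separate sample \citep{NR}.

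\section{Framework}

There are $m\ge2$ actions $\mathcal A=\{1,\dots,m\}$. The context $X$ takes values in $\X=[0,1]^p$, and $Y(a)$ is the potential reward from action $a$. We write $P$ for the law of $(Y(1),\dots,Y(m),X)$. A known measurable logging policy $ML$ chooses $A=a$ with probability $ML(a|X)$, independently of the potential rewards given $X$. The data are $n$ independent copies $(Y_i,X_i,A_i)$ of $(Y(A),X,A)$. The APS $p^{ML}_\delta(a|z)$ is the average of $ML(a|\cdot)$ over the ball $B(z,\delta)$.

Fix $s,t>0$ and $L>1$. We write $\|\cdot\|_s$ for the H\"older norm on $\X$ (Appendix \ref{app:reg}) and $|S|$ for the Lebesgue measure of $S\subset\mathbb R^p$. Let $\cP(s,t)$ be the set of laws that satisfy the following.

\begin{assumption}[Constant Differences and Smoothness]\label{as:model}\leavevmode
\begin{enumerate}
\item[(a)] $E[Y(a)|X=x]=g(x)+\beta_a$ with $\beta_1=0$, and $E[Y(a)^2|X]\le1$, for all $a$.
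\item[(b)] $\|g\|_s\le L$.
\item[(c)] $X$ has a density $f$ on $\X$ with $f\ge1/L$ and $\|f\|_t\le L$.
\end{enumerate}
\end{assumption}

The constant differences in (a) are Assumption 2 of \citet{NOSY}. Parts (b) and (c) quantify their continuity conditions. We use two conditions on the logging policy, the second only for the lower bound.

\begin{assumption}[Every Action Is Used]\label{as:used}
$\kappa:=\min_a\int_\X ML(a|x)\,dx>0$.
\end{assumption}

\begin{assumption}[Deterministic Policy with Regular Boundaries]\label{as:det}
$ML(a|x)=1\{x\in\Omega_a\}$ for a partition $\Omega_1,\dots,\Omega_m$ of $\X$. There is a constant $C_0$ such that, for all $a$ and all $u>0$,
\[
|\{x\in\Omega_a:{\rm dist}(x,\X\setminus\Omega_a)\le u\}|\le C_0u .
\]
\end{assumption}

Assumption \ref{as:det} covers the $C^2$ boundaries of \citet{NOSY}, as well as the boundaries produced by trees and linear scores (Appendix \ref{app:reg}).

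{\bf Prediction Target.}
The value of a known counterfactual policy $\pi$ is $V(\pi)=E[\sum_aY(a)\pi(a|X)]$. Under Assumption \ref{as:model}(a),
\begin{equation}\label{eq:value}
V(\pi)=V(ML)+\sum_{a=2}^m\beta_a\,E[\pi(a|X)-ML(a|X)].
\end{equation}
We study the minimax risk
\[
\cR_n=\inf_{\hat V}\sup_{P\in\cP(s,t)}E_P|\hat V-V(\pi)|,
\]
where $\hat V$ ranges over all estimators, including randomized ones. The dimension and both policies are fixed as $n\to\infty$.

\section{Limits on Learning with Finite Data}

Let $\Gamma_n=\log n$ in Regime III with $pt=s$, and $\Gamma_n=1$ otherwise.

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that Assumptions \ref{as:used} and \ref{as:det} hold and that $\pi$ differs from $ML$ on a subset of $\X$ of positive measure. For all $s,t>0$ and $p\ge1$, there is $c>0$ such that
\[
\cR_n\ge c\,n^{-r}/\Gamma_n^2
\]
for all sufficiently large $n$, where $r$ is given by \eqref{eq:r}.
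\end{theorem}

Proofs are in the appendix. To see the idea, let $D$ be the indicator of $\Omega_a$ and let $D_k$ be a smoothed version of $D$ at bandwidth $u_k=2^ku_0$. A reward difference $\beta_a=\epsilon$ adds to the mean reward the function
\[
\epsilon D=\epsilon(D-D_0)+\sum_{k<K}\epsilon(D_k-D_{k+1})+\epsilon D_K .
\]
The first term cannot be detected if $nu_0\epsilon^2$ is small. The last can be absorbed into $g$ if $\epsilon/u_K^s$ is small. With $K=0$, these two facts give the classical rate $n^{-s/(2s+1)}$.

We also hide the middle terms. For term $k$, we perturb $f$ by about $u_k^t$ in a strip of width $u_k$. We perturb $g$ by about $\rho_k^s$ on cubes of side $\rho_k\ge u_k$, where $u_k^t\rho_k^s$ is about $\epsilon$. The two perturbations share a random sign on each cube. Each averages to zero, while their product cancels term $k$. That term can then be seen only through an observation in the strip with a neighbor within distance about $\rho_k$. There are about $n^2u_k\rho_k^p$ such pairs. The narrowest strip contributes the most pairs if $pt>s$, and the widest does if $pt<s$. This accounts for Regimes III and II.

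\section{Learning at the Optimal Rate}\label{sec:upper}

{\bf OPE Estimator.}
Let $\be_1=0$, let $\be_2,\dots,\be_m$ be the standard basis of $\mathbb R^{m-1}$, and put $\beta=(\beta_2,\dots,\beta_m)'$. Then
\[
Y=\be_A'\beta+g(X)+\xi,\qquad E[\xi|X,A]=0,\qquad E[\xi^2|X,A]\le1 .
\]
The estimator has two bandwidths $\delta$ and $\rho$, where $4\delta\le\rho\le1$ and $2/\rho$ is an integer.

We first build instruments at bandwidth $\delta$. Let $M(x)=\sum_a\be_aML(a|x)$ and $q=\lceil s\rceil+\lceil t\rceil$. For $z\in\X_\delta:=[\delta,1-\delta]^p$, let $M_z$ be the $L^2(B(z,\delta))$ projection of $M$ on polynomials of degree at most $q$. (Degree zero would give the vector of APS values.) Define
\[
w_z(a,x)=\frac{1\{x\in B(z,\delta)\}}{|B(z,\delta)|}\,(\be_a-M_z(x)).
\]
For a function $h(a,x)$, write $\langle h\rangle=\int_\X\sum_aML(a|x)h(a,x)\,dx$, so that $E[h(A,X)]=\langle hf\rangle$. By construction,
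\begin{equation}\label{eq:orth}
\langle w_zh\rangle=0\quad\text{for every polynomial $h(x)$ of degree at most $q$}.
\end{equation}
Hence $G_z:=\langle w_z\be_a'\rangle=\langle w_z(\be_a-M_z)'\rangle$ is symmetric and positive semidefinite. The next lemma provides enough informative instruments without any regularity of $ML$.

\begin{lemma}[Existence of Informative Instruments]\label{lem:Z}
Under Assumption \ref{as:used}, there are $c,C>0$ such that for every sufficiently small $\delta$, some measurable $Z\subset\X_\delta$ satisfies
\[
|Z|\le C\delta,\qquad \delta^{-1}\int_ZG_z\,dz\succeq c\,\Id .
\]
\end{lemma}

The set $Z$ depends only on $ML$ and $\delta$. Consider the cubes $Q=(\rho/2)j+[0,\rho]^p$, $j\in\mathbb Z^p$, that lie in $\X$. Each ball $B(z,\delta)$ with $z\in Z$ lies in one of them. Assign $z$ to the first such cube, let $Z_Q$ be the set assigned to $Q$, and put $W_Q=\delta^{-1}\int_{Z_Q}w_z\,dz$.

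We next form residuals at bandwidth $\rho$. Draw two independent Poisson numbers with mean $n/4$, and take disjoint \emph{training} and \emph{evaluation} samples of these sizes. Let $\varphi_Q$ be the vector of monomials of degree at most $\lceil s\rceil-1$, in coordinates that map $Q$ to $[0,1]^p$. Let $N_Q$ be the number of training contexts in $Q$, and let $H_Q=\sum\varphi_Q(X_j)\varphi_Q(X_j)'$ be their Gram matrix. We use a cube only if
\[
U_Q:=1\{H_Q\succeq c_2\max(N_Q,n\rho^p)\,\Id\}
\]
equals one. The constants $c_2$ here and $C_2$ below are fixed in Lemma \ref{lem:fit}. For a scalar or row-vector variable $R$, let $\hat R_Q$ be the least-squares fit of $R$ on $\varphi_Q(X)$ among the training observations in $Q$. With $\lambda=\min(1,n\rho^p)$, define
\[
T[R]=\frac4{n\lambda}\sum_{Q:\,U_Q=1}\ \sum_{i\in\text{evaluation}}W_Q(A_i,X_i)\bigl(R_i-\hat R_Q(X_i)\bigr).
\]

Finally, let $\hat\beta$ be $T[\be_A']^{-1}T[Y]$ with each coordinate clipped to $[-2,2]$. Set $\hat\beta=0$ if the matrix is singular or the two sample sizes add up to more than $n$. As in \citet{NOSY}, we substitute into \eqref{eq:value}:
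\[
\hat V(\pi)=\frac1n\sum_{i=1}^n\Bigl(Y_i+\sum_{a=2}^m\hat\beta_a\bigl(\pi(a|X_i)-ML(a|X_i)\bigr)\Bigr).
\]

{\bf Rate of Convergence.}

\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose that Assumption \ref{as:used} holds, that $\delta$ is sufficiently small, and that $s\le1$ or $n\rho^p\ge C_2$. Then for every policy $\pi$,
\begin{equation}\label{eq:upper}
\sup_{P\in\cP(s,t)}E_P|\hat V(\pi)-V(\pi)|\le C\Bigl(\delta^s+\delta^t\rho^s+\frac1{\sqrt{n\delta}}+\frac1{\sqrt{n^2\delta\rho^p}}\Bigr),
\end{equation}
where $C$ depends only on $s,t,p,m,L,\kappa$. For suitable bandwidths, the right side is $O(n^{-r})$ in Regimes I and III, and in Regime II if $s\le1$. It is $O(n^{-r_{\rm III}})$ in Regime II if $s>1$.
\end{theorem}

The term $\delta^t\rho^s$ is the imbalance of the density across the boundary times the part of $g$ that the local fit misses. The same product drives the lower bound. Theorem \ref{thm:upper} allows stochastic policies and arbitrarily irregular boundaries. Wherever the bounds match, deterministic policies with regular boundaries thus have the slowest rate among all logging policies that use every action.

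Rearranging shows that $r_{\rm II}<r_{\rm I}$ and $r_{\rm III}<r_{\rm I}$ whenever $p(s-t)>s(2s+1)$. If $t\ge s$, every $p$ is in Regime I. If $t<s$, all large $p$ are in Regime III, and $r_{\rm III}$ decreases to $t/(2t+1)$. The two theorems therefore give the following.

\begin{corollary}[Dimension-free Rates]\label{cor}
Assume the conditions of Theorem \ref{thm:lower}, and let $r_\infty=\min(s,t)/(2\min(s,t)+1)$.
\begin{enumerate}
\item[(a)] $\cR_n=O(n^{-s/(2s+1)})$ if and only if $p(s-t)\le s(2s+1)$.
\item[(b)] $\cR_n=O(n^{-r_\infty})$ in every dimension. For each $r'>r_\infty$, we have $n^{r'}\cR_n\to\infty$ in all sufficiently large dimensions.
\end{enumerate}
\end{corollary}

\section{Example: A Threshold Policy}

{\bf Setup.}
Let $p\ge2$, $m=2$, and $ML(2|x)=1\{x_1>1/2\}$ on $\mathbb R^p$. Let $\pi$ always choose action 2. The estimator of \citet{NOSY} regresses $Y$ on a constant, $1\{A=2\}$ and APS, among observations whose APS lies in $(0,1)$. Here it depends on the contexts only through their first coordinates. The same is true of methods that pool observations by distance to the boundary.

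\begin{proposition}[Rate of the APS Estimator]\label{prop:aps}
In this example, let $t<s$.
\begin{enumerate}
\item[(a)] Every estimator that depends only on $(Y_i,X_{i1},A_i)_{i=1}^n$ has worst-case risk at least $c\,n^{-t/(2t+1)}$ over $\cP(s,t)$.
\item[(b)] If $t\le1$, the APS estimator with $\delta=n^{-1/(2t+1)}$ has error $O_P(n^{-t/(2t+1)})$, uniformly over $\cP(s,t)$.
\end{enumerate}
\end{proposition}

{\bf Result.}
When $t<s$, the APS estimator can be improved by a power of $n$ in every dimension $p\ge2$. If also $t\le1$ and $p$ is large, the best possible gain in the exponent is exactly $s/(p(2t+1))$. Table \ref{tab} shows how quickly this gain disappears.

\begin{table}[ht]
\centering
\caption{Minimax exponent $r$ and exponent of the APS estimator}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$(s,t)$ & $p=2$ & $p=5$ & $p=10$ & $p=50$ & $p=100$ & APS\\
\midrule
$(2,1)$ & .400 & .400 & .400 & .347 & .340 & .333\\
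$(1,1/2)$ & .333 & .333 & .300 & .260 & .255 & .250\\
$(1,1/20)$ & .333 & .258 & .160 & .064 & .055 & .045\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize {\it Notes}: Entries are computed from \eqref{eq:r} and Proposition \ref{prop:aps}. The upper and lower bounds match in every cell.}
\end{table}

\section{Conclusion}

The number of observations near a decision boundary has the same order in every dimension, but the information they carry does not. Once $p(s-t)>s(2s+1)$, imbalance in the context density can imitate a reward difference larger than the one-dimensional error.

In Regime II with $s>1$, we have only placed the risk between the orders $n^{-r_{\rm II}}$ and $n^{-r_{\rm III}}$. The two-scale rates of \citet{AL} and \citet{DMRW} suggest that a further exponent may appear there. We also leave open the logarithmic factor at $pt=s$ and the choice of bandwidths when $s$ and $t$ are unknown.

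\appendix

\section{Regularity Conditions and Discussion}\label{app:reg}

For $s>0$ and $\underline s=\lceil s\rceil-1$, the H\"older norm is
\[
\|h\|_s=\max_{|\alpha|\le\underline s}\sup_\X|\partial^\alpha h|+\max_{|\alpha|=\underline s}\sup_{x\ne y\in\X}\frac{|\partial^\alpha h(x)-\partial^\alpha h(y)|}{\|x-y\|^{s-\underline s}}.
\]
We use three standard properties. The Taylor polynomial of degree $\underline s$ at $z$ has error at most $C\|h\|_s\|x-z\|^s$ at $x$. Products satisfy $\|h_1h_2\|_s\le C\|h_1\|_s\|h_2\|_s$. Finally, for $u\le1$,
\begin{equation}\label{eq:scale}
|\partial^\alpha h|\le Cu^{-|\alpha|}\ \text{ for all }|\alpha|\le\lceil s\rceil\quad\Longrightarrow\quad\|h\|_s\le C'u^{-s}.
\end{equation}

The volume bound in Assumption \ref{as:det} holds if the boundary of each $\Omega_a$ relative to $\X$ is covered by finitely many Lipschitz images of $[0,1]^{p-1}$. For $u\le1$, such a boundary is covered by $O(u^{1-p})$ balls of radius $u$. Since $\X$ is convex, the concentric balls of radius $3u$ cover the set in the assumption. Compact $C^2$ hypersurfaces and boundaries of finite unions of polyhedra are of this kind.

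If $m=2$ and $\Omega_2$ is an open ball whose closure lies in the interior of $\X$, every law in $\cP(s,t)$ meets the conditions of Theorem 1 of \citet{NOSY}. Our lower bound thus applies within their setting.

\section{Notations and Lemmas}

Unnumbered constants $c,C>0$ may change from line to line. They never depend on $n$, $P$, or the bandwidths. The symbol $\asymp$ means equality up to such constants.

\begin{lemma}[Local Fits]\label{lem:fit}
There are $c_2,C_2>0$, depending only on $s,p,L$, with the following property. If $s\le1$ or $n\rho^p\ge C_2$, then
\[
c\lambda\le E[U_Q]\le C\lambda,\qquad\Var(U_Q)\le C\lambda^2/(n\rho^p).
\]
When $U_Q=1$, we have $\hat R_Q(x)=\sum_jl_j(x)R_j$, where the polynomials $l_j$ depend only on the training contexts in $Q$ and satisfy
\[
\sum_j\sup_Q|l_j|\le C,\qquad\sum_j\sup_Ql_j^2\le C\lambda/(n\rho^p).
\]
In that case, the fit $\hat g_Q$ of the variable $g(X)$ satisfies $\sup_Q|g-\hat g_Q|\le C\rho^s$.
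\end{lemma}

\begin{proof}
The training contexts form a Poisson process with intensity $nf/4$. Thus $E[H_Q]\succeq2c'n\rho^p\,\Id$ for some $c'>0$, and $E[N_Q]\le Ln\rho^p/4$. The variances of $N_Q$ and of the entries of $H_Q$ are $O(n\rho^p)$. By Chebyshev's inequality, $H_Q\succeq c'n\rho^p\,\Id$ and $N_Q\le Ln\rho^p$ with probability at least $1-C'/(n\rho^p)$.

Put $C_2=\max(1,2C')$ and $c_2=\min(c'/L,1/C_2)$. If $n\rho^p\ge C_2$, then $\lambda=1$ and $\Pr(U_Q=0)\le C'/(n\rho^p)\le1/2$. If $s\le1$ and $n\rho^p<C_2$, then $H_Q=N_Q$ and $U_Q=1\{N_Q\ge1\}$, so $E[U_Q]\asymp n\rho^p\asymp\lambda$. The first display follows in both cases.

The least-squares weights are $l_j(x)=\varphi_Q(x)'H_Q^{-1}\varphi_Q(X_j)$. When $U_Q=1$, there are $N_Q\ge1$ of them, each bounded on $Q$ by $C/\max(N_Q,n\rho^p)$. This gives the second display. The fit reproduces polynomials of degree $\underline s$, and $g$ is within $C\rho^s$ of such a polynomial on $Q$. The last claim follows.
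\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

Two distinct probability vectors differ in at least two coordinates. So there is an action $a\ne1$ for which $\pi(a|\cdot)$ and $D:=1_{\Omega_a}$ differ on a set of positive measure. Fix a polynomial density $f_0$ on $\X$ with
\[
\min_\X f_0>1/L,\qquad\|f_0\|_t<L,\qquad\tau:=\int_\X(\pi(a|x)-D(x))f_0(x)\,dx\ne0 .
\]
If $f_0=1$ fails, then $\pi(a|\cdot)-D$ has integral zero but is not orthogonal to all polynomials. We then add to $1$ a small multiple of a suitable polynomial with integral zero.

Fix $c_0>0$ so that $\eta:=L(4c_0)^p$ satisfies $648\,e\,\eta\le1/2$. Put
\[
\epsilon_n=n^{-r},\qquad\epsilon=c_1\epsilon_n/\Gamma_n^2,\qquad u_k=2^k/(n\epsilon_n^2).
\]
The small constant $c_1\in(0,1)$ is chosen last, and the constants $C$ below do not depend on it. Let $K$ be the least nonnegative integer with $u_K^s\ge\epsilon_n$. Since $r\le r_{\rm I}$, we have $u_0^s\le\epsilon_n$. Hence $\epsilon_n\le u_K^s\le2^s\epsilon_n$ and $K\le C\log n$. In Regime I, $K=0$ and all sums over $k<K$ are empty. The proof has six steps.

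\begin{step}\label{st:scales}
For large $n$, there are numbers $\rho_k$, $0\le k<K$, such that
\[
u_k\le\rho_k\le c_0n^{-1/p},\qquad\sum_{k<K}2^kn\rho_k^p\le C\Gamma_n,\qquad\sum_{k<K}(\epsilon_nu_k^{-t}\rho_k^{-s})^{1/2}\le C\Gamma_n .
\]
\end{step}

\begin{proof}
Let $k_*=K$ in Regime II and $k_*=0$ in Regime III. Set
\[
\gamma=\tfrac12|t/s-1/p|,\qquad\rho_k=c_0(2^kn)^{-1/p}\,2^{-\gamma|k-k_*|}.
\]
The upper bound on $\rho_k$ is immediate. The first sum is geometric if $\gamma>0$, and is at most $CK$ if $\gamma=0$.

Let $h_k=\epsilon_nu_k^{-t}(2^kn)^{s/p}$. In Regime III, $h_0=n^{-r(2t+1)+t+s/p}=1$. In Regime II, the relations $2^Kn=n^2\epsilon_n^2u_K$ and $u_K\asymp\epsilon_n^{1/s}$ give
\[
h_K\asymp\bigl(n^2\epsilon_n^{(2s+1+p(1-t/s))/s}\bigr)^{s/p}=1 .
\]
In both regimes, $h_k=h_{k_*}2^{(k-k_*)(s/p-t)}=h_{k_*}2^{-2\gamma s|k-k_*|}$. Therefore
\[
\epsilon_nu_k^{-t}\rho_k^{-s}=c_0^{-s}h_k2^{\gamma s|k-k_*|}\le C2^{-\gamma s|k-k_*|}.
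\]
This bounds the second sum. It also gives $(u_k/\rho_k)^s\le Cu_k^{s+t}/\epsilon_n\le Cu_K^t\to0$.
\end{proof}

We now define the hypotheses. For $x\in\mathbb R^p$, let $d(x)={\rm dist}(x,\X\setminus\Omega_a)$. Take a smooth probability density $\zeta$ supported in the open unit ball, and set
\[
D_k(x)=\int1\{d(x+u_kv)>3u_k\}\zeta(v)\,dv,\qquad\Delta_k=D_k-D_{k+1}.
\]
Then $|\partial^\alpha D_k|\le C_\alpha u_k^{-|\alpha|}$. Since $d$ is 1-Lipschitz, $D_k=0$ where $d\le2u_k$ and $D_k=1$ where $d\ge4u_k$. It follows that $\Delta_k\ge0$ and $\sum_{k<K}\Delta_k\le1$. Let $\cN_k=\{x\in\Omega_a:d(x)\le8u_k\}$, so that $|\cN_k|\le8C_0u_k$. On $\X$, we have $\Delta_k=0$ outside $\cN_k$ and $D=D_0$ outside $\cN_0$.

Take a smooth $\chi$ supported in $(-1,1)^p$ with $\sum_{j\in\mathbb Z^p}\chi(x-j)^2=1$. For $\nu=(k,j)$ with $k<K$, let $\chi_\nu(x)=\chi(x/\rho_k-j)$. We keep the finitely many $\nu$ for which $\chi_\nu$ is not identically zero on $\X$. Define
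\[
b_k=(\epsilon u_k^{-t}\rho_k^{-s})^{1/2},\qquad\phi_\nu=-b_ku_k^t\Delta_k\chi_\nu,\qquad\psi_\nu=b_k\rho_k^s\chi_\nu,\qquad\mu_0=\epsilon(D-D_K).
\]
We have $|\mu_0|\le\epsilon$ and, for $x,x'\in\X$,
\begin{align}
\mu_0(x)+\sum_\nu\phi_\nu(x)\psi_\nu(x)&=\epsilon(D(x)-D_0(x)),\label{eq:cancel}\\
\sum_\nu|\phi_\nu(x)\psi_\nu(x')|&\le\epsilon.\label{eq:cross}
\end{align}
The identity telescopes. The inequality follows from the Cauchy--Schwarz inequality in $j$ and $\sum_k\Delta_k\le1$.

For a vector of signs $\sigma=(\sigma_\nu)$, let
\[
F_\sigma=1+\sum_\nu\sigma_\nu\phi_\nu,\qquad g_\sigma=-\epsilon D_K+\sum_\nu\sigma_\nu\psi_\nu,\qquad\mu_\sigma=\mu_0+\sum_\nu\sigma_\nu\psi_\nu .
\]
For $\theta\in\{-1,1\}$, define $P_{\theta,\sigma}$ as follows. The context has density $f_\sigma=f_0F_\sigma/\int_\X f_0F_\sigma$. Given $X=x$, the potential rewards are independent and take values in $\{-1,1\}$, and $Y(a')$ has mean $\theta(g_\sigma(x)+\epsilon1\{a'=a\})$. The observed reward then has conditional mean $\theta\mu_\sigma(x)$.

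\begin{step}\label{st:member}
If $c_1$ is small, then on $\X$,
\begin{equation}\label{eq:half}
\sum_\nu|\phi_\nu|\le\tfrac12,\qquad\epsilon+\sum_\nu|\psi_\nu|\le\tfrac12 .
\end{equation}
Moreover, every $P_{\theta,\sigma}$ belongs to $\cP(s,t)$ and satisfies $\theta\,{\rm sign}(\tau)(V(\pi)-V(ML))\ge|\tau|\epsilon/2$.
\end{step}

\begin{proof}
Step \ref{st:scales} gives $\sum_kb_k\le C\sqrt{c_1}$. For each $k$, at most $2^p$ of the functions $\chi_{(k,j)}$ are nonzero at any point. This gives \eqref{eq:half}, so the laws are well defined. Apply \eqref{eq:scale} for each $k$, using $u_k\le\rho_k\le1$:
\[
\|F_\sigma-1\|_t\le C\sum_kb_k\le C\sqrt{c_1},\qquad\|g_\sigma\|_s\le C\epsilon u_K^{-s}+C\sum_kb_k\le C\sqrt{c_1}.
\]
Hence $\|f_\sigma-f_0\|_t\le C\sqrt{c_1}$, and Assumption \ref{as:model} holds for small $c_1$. By \eqref{eq:value}, $V(\pi)-V(ML)=\theta\epsilon\int(\pi(a|\cdot)-D)f_\sigma$. The integral is within $C\sqrt{c_1}$ of $\tau$.
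\end{proof}

Let $\mathbb Q_\theta$ be the law of the data when $\sigma$ is drawn with probability proportional to $(\int_\X f_0F_\sigma)^n$ and the sample is then drawn under $P_{\theta,\sigma}$. We omit the actions, which are functions of the contexts. Write $\mathbb E_\sigma$ for the average over independent \emph{uniform} signs. Given contexts $x_1,\dots,x_n$ and a set $I$ of indices, put
\[
\Lambda^I_\theta(y)=\mathbb E_\sigma\prod_{i\in I}F_\sigma(x_i)\bigl(1+\theta y_i\mu_\sigma(x_i)\bigr),\qquad y\in\{-1,1\}^I .
\]
Join $i$ and $i'$ if $\|x_i-x_{i'}\|_\infty\le2c_0n^{-1/p}$, and call the connected components \emph{clusters}.

\begin{step}\label{st:factor}
The contexts have the same law under $\mathbb Q_1$ and $\mathbb Q_{-1}$. Given the contexts, the rewards of different clusters are independent, and those of cluster $I$ have probabilities proportional to $\Lambda^I_\theta$.
\end{step}

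\begin{proof}
The prior weights cancel the normalizing constants of $f_\sigma$. The density of $\mathbb Q_\theta$ is therefore a constant, free of $\theta$, times $\Lambda_\theta^{\{1,\dots,n\}}(y)\prod_if_0(x_i)$. Its sum over $y$ does not depend on $\theta$. The support of each $\chi_\nu$ meets at most one cluster, so the average over signs factors over clusters.
\end{proof}

Call observation $i$ \emph{exposed} if either
\begin{enumerate}
\item[(i)] $x_i\in\cN_0$, or
\item[(ii)] for some $k<K$ and $i'\ne i$, we have $x_i\in\cN_k$ and $\|x_i-x_{i'}\|_\infty\le2\rho_k$.
\end{enumerate}

\begin{step}\label{st:cluster}
For a cluster $I$ of size $\ell$, the Kullback--Leibler divergence between its two conditional reward laws is at most $648^\ell\epsilon^2$. It is zero if $I$ has no exposed observation.
\end{step}

\begin{proof}
Suppose first that no observation in $I$ is exposed. Let $\mathcal V_i=\{\nu:\phi_\nu(x_i)\ne0\}$. If $\nu=(k,j)\in\mathcal V_i$, then $x_i\in\cN_k$. Since (ii) fails, $\chi_\nu$ vanishes at every other context. The signs indexed by $\mathcal V_i$ thus occur only in the $i$th factor of $\Lambda^I_\theta$. Averaging that factor over them gives
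\[
1+\theta y_i\Bigl(\mu_0(x_i)+\sum_\nu\phi_\nu(x_i)\psi_\nu(x_i)+\sum_{\nu\notin\mathcal V_i}\sigma_\nu\psi_\nu(x_i)\Bigr)=1+\theta y_i\sum_{\nu\notin\mathcal V_i}\sigma_\nu\psi_\nu(x_i),
\]
by \eqref{eq:cancel} and the failure of (i). Do this for every $i\in I$. Replacing $\sigma$ by $-\sigma$ in the remaining average shows that $\Lambda^I_1=\Lambda^I_{-1}$.

For a general cluster,
\[
\Lambda^I_1(y)-\Lambda^I_{-1}(y)=2\sum_{J\subset I\text{ of odd size}}\Bigl(\prod_{i\in J}y_i\Bigr)\,\mathbb E_\sigma\Bigl[\prod_{i\in I}F_\sigma(x_i)\prod_{i\in J}\mu_\sigma(x_i)\Bigr].
\]
Expand the products in the expectation, and consider a term with nonzero mean and no factor $\mu_0(x_i)$. It has an odd number of $\psi$ factors, so some index $\nu$ occurs in an odd number of them. Since $\sigma_\nu$ must occur an even number of times, the term also has a $\phi_\nu$ factor. Every term with nonzero mean thus contains some $\mu_0(x_i)$ or some product $\phi_\nu(x_i)\psi_\nu(x_{i'})$, possibly with $i=i'$.

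There are at most $\ell$ choices of $i$ in the first case and $\ell^2$ choices of $(i,i')$ in the second. For each choice, \eqref{eq:cross} and \eqref{eq:half} bound the sum of the absolute values of the corresponding terms by $\epsilon(3/2)^\ell$. There are $2^{\ell-1}$ sets $J$, so
\[
|\Lambda^I_1(y)-\Lambda^I_{-1}(y)|\le(\ell+\ell^2)3^\ell\epsilon\le9^\ell\epsilon .
\]
By \eqref{eq:half}, $\Lambda^I_\theta\ge4^{-\ell}$, and the common normalizing sum is $\sum_y\Lambda^I_\theta(y)=2^\ell\,\mathbb E_\sigma\prod_{i\in I}F_\sigma(x_i)\ge1$. The chi-square divergence is therefore at most $2^\ell\cdot81^\ell\epsilon^2\cdot4^\ell$. It bounds the Kullback--Leibler divergence.
\end{proof}

\begin{step}\label{st:KL}
${\rm KL}(\mathbb Q_1,\mathbb Q_{-1})\le Cc_1^2$.
\end{step}

\begin{proof}
We bound the expected number of clusters of size $\ell$ that contain an exposed observation. Given $\sigma$, the contexts are independent with density at most $L$. A context is then joined to a given point with probability at most $\eta/n$.

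A cluster with an observation of type (i) has a spanning tree rooted at that observation. By Cayley's formula, there are $\binom n\ell\ell^{\ell-1}\le(en)^\ell$ rooted trees on $\ell$ of the $n$ indices. Fix one and integrate from the leaves to the root. The probability that its edges are present and its root lies in $\cN_0$ is at most $Cu_0(\eta/n)^{\ell-1}$.

A cluster with an observation $i$ of type (ii) at level $k$ has a spanning tree rooted at $i$ that contains the edge $\{i,i'\}$. There are at most $\binom n\ell\ell^\ell\le(en)^\ell$ rooted trees with a marked neighbor of the root. Each has the required properties with probability at most $Cu_k\rho_k^p(\eta/n)^{\ell-2}$.

By Step \ref{st:scales}, the expected number of these clusters is at most
\[
C(e\eta)^\ell\Bigl(nu_0+n^2\sum_{k<K}u_k\rho_k^p\Bigr)=C(e\eta)^\ell\epsilon_n^{-2}\Bigl(1+\sum_{k<K}2^kn\rho_k^p\Bigr)\le C(e\eta)^\ell\epsilon_n^{-2}\Gamma_n .
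\]
This holds for each $\sigma$, and hence under the mixture. Steps \ref{st:factor} and \ref{st:cluster} now give
\[
{\rm KL}(\mathbb Q_1,\mathbb Q_{-1})\le C\epsilon^2\epsilon_n^{-2}\Gamma_n\sum_{\ell\ge1}(648\,e\,\eta)^\ell\le Cc_1^2.\qedhere
\]
\end{proof}

\begin{step}
For small $c_1$ and large $n$, $\cR_n\ge|\tau|\epsilon/16$.
\end{step}

\begin{proof}
By Step \ref{st:KL} and Pinsker's inequality, the total variation distance between $\mathbb Q_1$ and $\mathbb Q_{-1}$ is at most $1/2$ for small $c_1$. Let $\hat V$ be any estimator and $\bar Y$ the sample mean reward. For at least one $\theta$, the event $\{\theta\,{\rm sign}(\tau)(\hat V-\bar Y)\le0\}$ has $\mathbb Q_\theta$-probability at least $1/4$. By Step \ref{st:member}, some $P_{\theta,\sigma}$ then satisfies
\[
E\bigl|(\hat V-\bar Y)-(V(\pi)-V(ML))\bigr|\ge|\tau|\epsilon/8 .
\]
The claim follows because $E|\bar Y-V(ML)|\le n^{-1/2}$, which is $o(\epsilon)$ since $r<1/2$. This proves Theorem \ref{thm:lower}.
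\end{proof}

\subsection{Proof of Lemma \ref{lem:Z}}

For a nonempty proper subset $S$ of $\mathcal A$, let $\Phi_S(z)=\sum_{a\in S}p^{ML}_\delta(a|z)$. With $b=\kappa/8$, define $\mathcal E_S=\{z\in\X_\delta:b<\Phi_S(z)<1-b\}$.

\begin{step}\label{st:iso}
There is $c_3>0$ such that $|\mathcal E_S|\ge c_3\delta$ for every $S$ and all small $\delta$.
\end{step}

\begin{proof}
We may assume $|\mathcal E_S|\le b$. By Fubini's theorem, the integrals of $\Phi_S$ and $1-\Phi_S$ over $\X_\delta$ are both at least $\kappa-4p\delta\ge\kappa/2$. Hence $\{\Phi_S\le b\}$ and $\{\Phi_S\ge1-b\}$ both have measure at least $\kappa/4$.

Let $\tilde\Phi$ be $\Phi_S$ clipped to $[b,1-b]$. Its $L^1(\X_\delta)$ distance from any constant is at least $(1-2b)\kappa/4\ge\kappa/8$. It is Lipschitz with constant $C/\delta$, and its gradient vanishes almost everywhere outside $\mathcal E_S$. The Poincar\'e inequality on a cube of side at most one bounds the $L^1$ distance of a Lipschitz function from its mean by $C$ times the $L^1$ norm of its gradient. Thus $\kappa/8\le C|\mathcal E_S|/\delta$.
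\end{proof}

\begin{step}\label{st:gap}
For each unit vector $v\in\mathbb R^{m-1}$, there is $S$ such that $v'G_zv\ge c$ for all $z\in\mathcal E_S$.
\end{step}

\begin{proof}
The numbers $v'\be_a$ include zero and a number of absolute value at least $m^{-1/2}$. When they are sorted, two consecutive ones therefore differ by at least $4h:=m^{-3/2}$. Let $\alpha$ be their midpoint and $S=\{a:v'\be_a<\alpha\}$. Then $|v'\be_a-\alpha|\ge2h$ for all $a$. We have
\[
v'G_zv=\frac1{|B(z,\delta)|}\int_{B(z,\delta)}\sum_aML(a|x)\bigl(v'\be_a-v'M_z(x)\bigr)^2dx .
\]
Projection does not increase the $L^2$ norm, and all norms on polynomials of degree at most $q$ on the unit ball are equivalent. Hence
\begin{equation}\label{eq:Mz}
\|M_z\|\le C\quad\text{and}\quad\|\nabla M_z\|\le C/\delta\quad\text{on }B(z,\delta).
\end{equation}
If $v'M_z$ equals $\alpha$ somewhere in the ball, it is within $h$ of $\alpha$ on a fixed fraction of the ball. The integrand is at least $h^2$ there. Otherwise $v'M_z$ stays on one side of $\alpha$. It is then at distance at least $2h$ from $v'\be_a$ for all $a\in S$, or for all $a\notin S$. Since $z\in\mathcal E_S$, this gives $v'G_zv\ge4bh^2$.
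\end{proof}

From each $\mathcal E_S$, take a subset of measure $c_3\delta$, and let $Z$ be the union of these subsets. Then $|Z|\le2^mc_3\delta$. Since every $G_z$ is positive semidefinite, Step \ref{st:gap} gives $\int_Zv'G_zv\,dz\ge cc_3\delta$ for every unit vector $v$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Extend the data to an infinite i.i.d.\ sequence, and draw the two samples from it. They are then independent Poisson processes. This changes $\hat\beta$ with probability at most $e^{-cn}$, which is negligible because $\hat\beta$ and $\beta$ lie in $[-2,2]^{m-1}$. For the same reason, we may assume $n\delta\lambda\ge1$.

Let $v_Q=|Z_Q|/\delta$. The function $W_Q$ vanishes for $x\notin Q$. By \eqref{eq:Mz}, Lemma \ref{lem:Z} and $Z_Q\subset Q$,
\begin{equation}\label{eq:W}
\|W_Q\|\le C/\delta,\qquad\langle\|W_Q\|\rangle\le Cv_Q,\qquad\sum_Qv_Q\le C,\qquad\sum_Qv_Q^2\le C\rho^p/\delta .
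\end{equation}
Each cube meets at most $5^p$ cubes, and training data in disjoint cubes are independent. If each term of a sum over $Q$ depends only on the training data in $Q$, the variance of the sum is thus at most $5^p$ times the sum of the variances. With Lemma \ref{lem:fit}, this gives
\begin{equation}\label{eq:Uvar}
\Var\Bigl(\lambda^{-1}\sum_QU_Qa_Q\Bigr)\le\frac C{n\delta}\quad\text{for nonrandom $a_Q$ with }|a_Q|\le Cv_Q .
\end{equation}
In particular, $\Xi:=\lambda^{-1}\sum_QU_Qv_Q$ has mean at most $C$ and variance at most $C/(n\delta)$.

Write $\bar T[R]$ for the conditional mean of $T[R]$ given the training sample. By linearity,
\begin{equation}\label{eq:lin}
T[Y]-T[\be_A']\beta=T[g(X)+\xi].
\end{equation}
The proof has five steps.

\begin{step}\label{st:eval}
For $R=\be_A'$ and for $R=g(X)+\xi$, we have $E\|T[R]-\bar T[R]\|^2\le C/(n\delta\lambda)$.
\end{step}

\begin{proof}
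The variance of a sum over a Poisson process is the integral of the squared summand against the intensity. Since the cubes have bounded overlap, the left side is at most
\[
\frac C{n\lambda^2}\sum_QE\bigl[U_Q\|W_Q(A,X)\|^2\,\|R-\hat R_Q(X)\|^2\bigr],
\]
where $(R,X,A)$ is independent of the training sample. Condition on $(X,A)$ and the training contexts. When $U_Q=1$ and $X\in Q$, Lemma \ref{lem:fit} bounds the conditional mean of $\|R-\hat R_Q(X)\|^2$ by $C$. By \eqref{eq:W}, the $Q$th term is at most $C\lambda v_Q/\delta$. Summing over $Q$ proves the claim.
\end{proof}

\begin{step}\label{st:num}
$E\|\bar T[g(X)+\xi]\|\le C(\delta^s+\delta^t\rho^s+(n\delta)^{-1/2})$.
\end{step}

\begin{proof}
We have
\[
\bar T[g(X)+\xi]=\lambda^{-1}\sum_QU_Q\langle W_Q(g-\hat g_Q)f\rangle-\lambda^{-1}\sum_QU_Q\langle W_Q\hat\xi_Qf\rangle .
\]
Fix $Q$ with $U_Q=1$ and $z\in Z_Q$. Let $g_z$ and $f_z$ be the Taylor polynomials of $g$ and $f$ at $z$, of degrees $\lceil s\rceil-1$ and $\lceil t\rceil-1$. Then
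\[
(g-\hat g_Q)f=(g_z-\hat g_Q)f_z+(g-g_z)f_z+(g-\hat g_Q)(f-f_z).
\]
The first term is a polynomial of degree at most $q$, so \eqref{eq:orth} removes it. On $B(z,\delta)$, the second is $O(\delta^s)$, and the third is $O(\rho^s\delta^t)$ by Lemma \ref{lem:fit}. Integrating over $z$ bounds the first sum by $C(\delta^s+\delta^t\rho^s)\Xi$.

Each term of the second sum has mean zero. Given the training contexts and actions, the errors $\xi_j$ are independent and centered, with variance at most one. Lemma \ref{lem:fit} and \eqref{eq:W} therefore give
\[
E\|\lambda^{-1}U_Q\langle W_Q\hat\xi_Qf\rangle\|^2\le C\lambda^{-2}E[U_Q]\,v_Q^2\,\frac\lambda{n\rho^p}\le\frac{Cv_Q^2}{n\rho^p}.
\]
The second sum thus has second moment at most $C/(n\delta)$.
\end{proof}

\begin{step}\label{st:den}
For small $\delta$, the least singular value of $T[\be_A']$ is at least $c$ with probability at least $1-C/(n\delta\lambda)$.
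\end{step}

\begin{proof}
Let $R=\be_A'$. When $U_Q=1$, the fit $\hat R_Q$ is a polynomial of degree at most $q$ and is bounded by $C$ on $Q$. On $B(z,\delta)$, we have $|f-f(z)|\le C\delta^{\min(t,1)}$. For $z\in Z_Q$, \eqref{eq:orth} then gives $\langle w_z(\be_a'-\hat R_Q)f\rangle=f(z)G_z+O(\delta^{\min(t,1)})$. Hence
\[
\bar T[\be_A']=\lambda^{-1}\sum_QU_Q\Sigma_Q+O(\delta^{\min(t,1)}\Xi),\qquad\Sigma_Q=\delta^{-1}\int_{Z_Q}f(z)G_z\,dz .
\]
Each $\Sigma_Q$ is positive semidefinite with norm at most $Cv_Q$. By Lemmas \ref{lem:Z} and \ref{lem:fit}, the mean of the first term is at least a positive constant times $\Id$. The claim follows from Chebyshev's inequality, applied with \eqref{eq:Uvar} to that term and to $\Xi$, and with Step \ref{st:eval} to $T[\be_A']-\bar T[\be_A']$.
\end{proof}

\begin{step}
The bound \eqref{eq:upper} holds.
\end{step}

\begin{proof}
Clipping does not increase the error. On the event in Step \ref{st:den}, \eqref{eq:lin} gives $\|\hat\beta-\beta\|\le C\|T[g(X)+\xi]\|$. Off that event, $\|\hat\beta-\beta\|\le C$. By Steps \ref{st:eval} and \ref{st:num},
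\[
E\|\hat\beta-\beta\|\le C\bigl(\delta^s+\delta^t\rho^s+(n\delta\lambda)^{-1/2}\bigr).
\]
By \eqref{eq:value}, $E|\hat V(\pi)-V(\pi)|\le CE\|\hat\beta-\beta\|+Cn^{-1/2}$. It remains to substitute $\lambda=\min(1,n\rho^p)$.
\end{proof}

\begin{step}
There are bandwidths that give the stated rates.
\end{step}

\begin{proof}
In each case we round $\rho$ up so that $2/\rho$ is an integer, which changes it by a bounded factor.

In Regime I, take $\delta=n^{-1/(2s+1)}$ and $\rho=\max(4\delta,(C_2/n)^{1/p})$. The condition $p(s-t)\le s(2s+1)$ says that $\delta^tn^{-s/p}\le\delta^s$. All four terms of \eqref{eq:upper} are then $O(n^{-r_{\rm I}})$.

In Regime III, and in Regime II with $s>1$, take $\delta=n^{2r_{\rm III}-1}$ and $\rho=(C_2/n)^{1/p}$. The last three terms have order $n^{-r_{\rm III}}$. Since $r_{\rm III}<r_{\rm I}$, we also have $\delta^s\le n^{-r_{\rm III}}$. This implies $(\delta/\rho)^s\le C\delta^t\to0$, so $4\delta\le\rho$ for large $n$.

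In Regime II with $s\le1$, take $\delta=n^{-r_{\rm II}/s}$ and $\rho=\delta^{1-t/s}$. Since $0<t<s$, both $\rho$ and $\delta/\rho$ tend to zero. The first, second and fourth terms have order $n^{-r_{\rm II}}$. The third is smaller because $r_{\rm II}<r_{\rm I}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:aps}}

(a) Take a smooth $H:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Let
\[
u=n^{-1/(2t+1)},\qquad\epsilon=c_5u^t,\qquad H_u(x_1)=H\Bigl(\frac{x_1-1/2}u\Bigr),\qquad h(x_2)=\sqrt2\cos(2\pi x_2).
\]
For $\theta\in\{-1,1\}$, use rewards in $\{-1,1\}$ with
\[
f(x)=1-(\epsilon/c_4)H_u(x_1)h(x_2),\qquad g(x)=\theta c_4h(x_2),\qquad\beta_2=\theta\epsilon .
\]
Choose $c_4$ small, and then $c_5$ small. Both laws belong to $\cP(s,t)$ by \eqref{eq:scale}. Since $\int_0^1h=0$ and $\int_0^1h^2=1$, the first coordinate is uniform and
\[
E[Y_i|X_{i1}=x_1]=\theta\epsilon\bigl(1\{x_1>1/2\}-H_u(x_1)\bigr).
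\]
This vanishes outside an interval of length $u$. The Kullback--Leibler divergence between the two laws of $(Y_i,X_{i1},A_i)_{i=1}^n$ is thus at most $Cnu\epsilon^2=Cc_5^2$. On the other hand, $\theta V(\pi)=\epsilon(1-\int_0^1H_u)\ge\epsilon/2$. For small $c_5$, Pinsker's inequality shows that any estimator based on these variables has risk at least $\epsilon/8$ under one of the two laws.

(b) The APS regression uses the observations with $|X_{i1}-1/2|<\delta$. Its regressors are $\mathbf z((X_{i1}-1/2)/\delta)$, where $\mathbf z(v)=(1,1\{v>0\},k(v))'$ and $k(v)$ is the fraction of the unit ball with first coordinate above $-v$. Since $k$ is continuous and strictly increasing on $(-1,1)$, the three components are linearly independent. The Gram matrix divided by $n\delta$ therefore has mean at least $c\,\Id$, and its entries have variance $O(1/(n\delta))$.

Let $\bar g(x_1)=E[g(X_i)|X_{i1}=x_1]$. This is a ratio of two functions with bounded $t$-H\"older norms, and the denominator is at least $1/L$. In the subsample, $Y_i-\bar g(1/2)-\beta_21\{A_i=2\}$ thus has conditional mean $O(\delta^t)$ and bounded conditional second moment given $X_{i1}$. By Chebyshev's inequality, the least-squares error in $\beta_2$ is $O_P(\delta^t+(n\delta)^{-1/2})$, uniformly over $\cP(s,t)$. Equation \eqref{eq:value} transfers this bound to $V(\pi)$. \qed

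\end{document}
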